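# The best test for a constrained minimum criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constrained minimum criterion selects the sparsest model that a hypothesis test does not reject. We determine how well it performs when the test is chosen optimally among all tests that act on the residual vector. Suppose $s$ of $p$ variables are active. When $\sqrt p\ll s\ll p$, the $F$ test is asymptotically minimax over full-rank designs, with the exact constant. Every test needs a squared signal of size $s$, whereas a penalized criterion needs only order $\log p$. For Gaussian designs with $n\ll p$ observations, the best test has the sharp recovery threshold $\sqrt{2\log p}+\sqrt{2\log s}+s/\sqrt n$. The first two terms form the classical threshold, and the third is the cost of inverting a test.

**Keywords:** Sparse linear models; Constrained minimum criterion; Test inversion; Equivariance; Exact recovery threshold.

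## 1 Introduction

We work with the Gaussian linear model
$$y=X\beta^t+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X=[x_1,\dots,x_p]$. An intercept can be projected out and is omitted. The true model is $S=\{j:\beta^t_j\ne0\}$, and $s=|S|$. For a model $M\subset\{1,\dots,p\}$, let $X_M$ be the corresponding submatrix, $V_M$ its column space, $P_M$ the projection onto $V_M$, and $Q_M=I-P_M$.

Most criteria for estimating $S$ add a penalty to a measure of fit. Tsao (2021) proposed instead the constrained minimum criterion (CMC), which takes the sparsest model not rejected by the likelihood ratio test, that is, the $F$ test. He proved its consistency for fixed $p$ and extended it to other regression models (Tsao, 2024a,b). He regards it as a model selection analogue of the estimators of Hodges and Lehmann (1963), and expects it to compete with penalized criteria whenever a powerful test is available. A Hodges–Lehmann estimator inherits its efficiency from its test, and a well-chosen test gives an efficient estimator. This suggests a question: which test gives the best CMC, and how good is that CMC?

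We consider all tests of the Hodges–Lehmann type. A *residual test* of level $\alpha$ accepts $H_0:\beta^t=\beta$ when $y-X\beta\in A$, where $A$ is any Borel set with $P(\varepsilon\in A\mid X)\ge1-\alpha$. The set may depend measurably on $X$, $\sigma$ and $s$, and need not be convex or symmetric. Examples are the $F$ test, maximum $t$ tests, and rank and sign tests. The associated confidence regions are exactly the equivariant ones, those with $\mathcal C(y+Xb)=\mathcal C(y)+b$, as one sees by taking $A=\{z:0\in\mathcal C(z)\}$.

A model is rejected when all its parameter vectors are, so the CMC based on $A$ is
$$\text{minimize }\|\beta\|_0\quad\text{subject to}\quad y-X\beta\in A.\tag{2}$$
Let $\hat s$ be the minimum, with $\hat s=\infty$ if no vector is feasible. We say that the CMC *recovers* $S$ if (2) is feasible and all its solutions have support $S$. For the $F$ test the least squares fit is the most plausible vector in each model, so (2) selects from the same models as Tsao's criterion.

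In this paper we answer the question, with sharp constants, for worst-case designs and for Gaussian designs. In the first setting no residual test improves on the $F$ test. In the second, the best test combines the residual sum of squares with the largest residual correlation. In both, even the best CMC can need a polynomially stronger signal than other selection rules.

Earlier work treats particular tests. Aitkin (1974), Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019) study the models that survive $F$ or likelihood ratio tests. Fan, Han and Liu (2014) advocate the sparsest solution in a high-confidence set as a general principle, and Mazumder and Radchenko (2017) analyse (2) under a bound on the residual correlations. Sparsity near $\sqrt n$ is also critical in Nickl and van de Geer (2013) and Cai and Guo (2017), but their lower bounds concern the diameter of a confidence region rather than its sparsest point. We know of no earlier result that bounds the cost of (2) over all tests.

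Our lower bounds rest on moving a Gaussian vector inside a random subspace while leaving its distribution almost unchanged. The idea of using a drift whose conditional mean is zero is borrowed from the insider trading model of Kyle (1985) and Back (1992). The way we follow a posterior in time is related to stochastic localization (Eldan, 2013). Mendelson, Paouris and Vershynin (2024) study undetectable changes to a Gaussian vector when the set of permitted moves is fixed. Here that set is random and independent of the noise.

Section 2 states the two main theorems. Section 3 applies them to an existing criterion and shows how the cost can be avoided. Section 4 contains some remarks, and all proofs are in the Appendix.

## 2 The optimal constrained minimum criterion

All limits are taken as $p\to\infty$, with the other quantities depending on $p$, and $\delta\in(0,1)$ is fixed.

We begin in Tsao's setting, where $X$ is a fixed matrix of rank $p<n$. Let $\hat\sigma^2$ be the residual mean square of the full model. We measure the signal by
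$$\Delta=\min\left\{\frac{\|Q_MX\beta^t\|^2}{\sigma^2|S\setminus M|}:\ M\not\supset S,\ \ |M\setminus S|\le2|S\setminus M|\right\},\tag{3}$$
the smallest noncentrality per omitted active variable. This is a version of the degree of separation of Shen, Pan and Zhu (2012).

**Theorem 2.1.** *Suppose $n\ge2p$, $s/\sqrt p\to\infty$ and $s/p\to0$.*

*(i) There is a design $X$ of rank $p$ with the following property. For every residual test, of any level $\alpha$, there is a vector $\beta^t$ with $s$ non-zero elements and $\Delta\ge(1-\delta)s$ such that*
$$P(\hat s<s)\ge1-\alpha-o(1).$$
*The $o(1)$ term does not depend on the test.*

*(ii) For any designs of rank $p$ and any $\beta^t$ with $\Delta\ge(1+\delta)s$, the CMC based on the $F$ test at a fixed level $\alpha\in(0,1)$ recovers $S$ with probability tending to one.*

*(iii) There are absolute constants $c_1,c_2$ such that, for any designs of rank $p$ and any $\beta^t$ with $\Delta\ge c_2\log p$, the minimizer of $\|Q_My\|^2+c_1\hat\sigma^2|M|\log p$ is $S$ with probability tending to one.*

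Part (i) is the main assertion. Parts (ii) and (iii) follow from routine union bounds and are included for comparison. The criterion in (iii) is of the type introduced by Foster and George (1994). Together, the three parts show that the $F$ test is asymptotically minimax among residual tests, even those that know $\sigma$. Its handicap of order $s/\log p$ against penalization cannot be removed by a better test.

The design in (i) is strongly collinear. Some collinearity is needed, since for an orthogonal design the maximum $t$ test turns (2) into hard thresholding. The next theorem shows that the collinearity of an ordinary Gaussian design with $p\gg n$ is already enough.

Let $X$ have independent $N(0,1)$ entries, independent of $\varepsilon$, and let $\beta^t$ be non-random. Probabilities now refer to both $X$ and $\varepsilon$. Assume
$$s\to\infty,\qquad (s+\log p)\log p=o(n),\qquad n=o(p),\tag{4}$$
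and put
$$\tau=\frac{\sqrt n}{\sigma}\min_{j\in S}|\beta^t_j|,\qquad \tau_0=\sqrt{2\log p}+\sqrt{2\log s},\qquad \tau_*=\tau_0+\frac s{\sqrt n}.$$
The quantity $\tau_0$ is the classical exact recovery threshold. See Butucea et al. (2018) for the sequence model, and Ndaoud and Tsybakov (2020) and Gao and Zhang (2022) for Gaussian designs.

Choose $\alpha_*\to0$ with $\log(1/\alpha_*)=o(\log p)$, and define
$$A_*=\Big\{z:\ \|z\|^2\le\sigma^2\chi^2_{1-\alpha_*/2,\,n},\ \ \max_j\frac{|x_j^Tz|}{\|x_j\|}\le\sigma\sqrt{2\log(4p/\alpha_*)}\Big\}.\tag{5}$$
By the union bound this is a residual test of level $\alpha_*$. It does not depend on $s$ or $\tau$.

**Theorem 2.2.** *Suppose (4) holds.*

*(i) Let $0<\tau\le(1-\delta)\tau_*$. For every residual test, of any level $\alpha$, there is a set $S$ of size $s$ such that, at $\beta^t=(\sigma\tau/\sqrt n)\mathbf 1_S$,*
$$P(\hat s<s)\ge1-\alpha-o(1).$$

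*(ii) If $\tau\ge(1+\delta)\tau_*$, the CMC based on $A_*$ recovers $S$ with probability tending to one.*

*(iii) Let $\tau/\sqrt{\log p}\to\infty$ and $\tau=o(s/\sqrt n)$. For every residual test there is a $\beta^t$ of the form in (i) with*
$$P\Big(s-\hat s\ge(1-\delta)\frac{s^2}{n\tau^2}\Big)\ge1-\alpha-o(1).$$
*For $A_*$ and any $\beta^t$ with this value of $\tau$, with probability tending to one, (2) is feasible and each solution omits at most $(1+\delta)s^2/(n\tau^2)$ active variables.*

We make three observations.

1. Under (4), some CMC attains the classical threshold if and only if $s=o(\sqrt{n\log p})$. For much larger $s$, part (iii) identifies the best worst-case false inactive rate as $s/(n\tau^2)$, throughout a range where other rules make no errors.

2. The level has no effect on the threshold. Coverage guarantees that $P(\hat s\le s)\ge1-\alpha$. Below $\tau_*$ it forces strict underfitting with asymptotically the same probability.

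3. The term $s/\sqrt n$ has a simple interpretation. Omitting one active variable leaves a vector of length about $\tau$ in the residual. The other active variables span a subspace whose angle with this vector has cosine about $\sqrt{s/n}$. Noise has length about $\sqrt s$ in that subspace, and (2) may point this part of the residual in any direction. It can thus cancel $\sqrt s\cdot\sqrt{s/n}$ of the signal. The work in the proof is to do this so that no function of the residual and the whole design can detect it.

## 3 Application to the discrete Dantzig selector

The discrete Dantzig selector of Mazumder and Radchenko (2017) is (2) with only a constraint of the second type in (5). Under (4), the error bounds in their Theorem 3 give recovery when $\tau$ is a large multiple of $\sqrt{s\log p}$. Theorem 2.2 shows that for large $s$ some polynomial dependence is unavoidable.

For example, let $s\asymp n^{a}$ with $1/2<a<1$, and $p\asymp n^c$ with $c>1$. Then $\tau_0\asymp\sqrt{\log n}$, but the selector needs $\tau$ of order at least $n^{a-1/2}$. Adding further constraints on the residual cannot change this, as long as the coverage probability stays bounded away from zero.

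There is, however, a remedy. Tsao states his criterion as a minimization over least squares fits. For the $F$ test this is equivalent to minimizing over the whole confidence region. For other tests it is a different rule, because it discards models that contain accepted vectors.

**Proposition 3.1.** *Suppose (4) holds and $\tau\ge(1+\delta)\tau_0$. With probability tending to one, $S$ is the unique solution of*
$$\text{minimize }|M|\quad\text{subject to}\quad Q_My\in A_*.\tag{6}$$

Thus the sparsest least squares fit in the region attains the threshold $\tau_0$, while the sparsest point of the same region needs $\tau_0+s/\sqrt n$.

## 4 Concluding remarks

The efficiency of test inversion in point estimation does not carry over to model selection. When the CMC is extended beyond the $F$ test, it therefore matters how a model is represented. Representing it by its most plausible parameter vector, as the Hodges–Lehmann principle prescribes, incurs the costs in Theorems 2.1 and 2.2. In the setting of Theorem 2.2, representing it by its least squares fit avoids the cost.

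The lower bounds allow $\sigma$ to be known, so they also apply to scale-invariant tests. The optimal test (5) does use $\sigma$. We have not determined the Gaussian-design threshold for scale-invariant tests, nor the sharp constant when $p/n$ is bounded.

## Appendix

Throughout, $\sigma=1$, $L=\log p$, and $C$ denotes absolute constants. We write "whp" for "with probability tending to one" and TV for total variation distance. We use $\mathrm{TV}\{N(v,I),N(0,I)\}\le\|v\|$, and the following bounds for an $a\times b$ standard Gaussian matrix $G$ and $x\ge0$ (Davidson and Szarek, 2001):
$$P(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2},\qquad P\{\sigma_{\min}(G)<\sqrt a-\sqrt b-x\}\le e^{-x^2/2}.\tag{7}$$
The sum of a Borel set and a subspace is analytic, so the events below are measurable after completion.

The first lemma adds a vector from a random affine subspace to a Gaussian vector with almost no change in distribution.

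**Lemma A.1.** *Let $\{F_j\}$ be a finite family of affine subspaces of $\mathbb R^r$, and let $\pi$ be a distribution on the indices. Let $R$ be positive, continuous and non-decreasing on $[0,1]$, and suppose each $F_j$ contains a point of norm at most $R(0)$. Put*
$$\bar R=R(1),\qquad I(u)=\frac12\int_0^uR(v)^2\,dv,\qquad H_j(w,u)=\max\{w^Tb:\ b\in F_j,\ \|b\|\le R(u)\}.$$
*Suppose that for some $q,\ell>0$, all $u\in[0,1]$ and all unit vectors $w$,*
$$\pi\{j:H_j(w,u)<-q\}\le e^{-I(u)-3\ell}.\tag{8}$$
*Then there are independent $J\sim\pi$ and $Z\sim N(0,I_r)$, and a random $b\in F_J$ with $\|b\|\le\bar R$, such that the Kullback–Leibler divergence of the law of $Z+b$ from $N(0,I_r)$ is at most*
$$3q^2+2\bar R^2\big(2e^{-\ell}+e^{-\ell^2/(2\bar R^2)}\big).\tag{9}$$

**Proof.** Take $h>0$ with $1/h$ an integer, $h\bar R^2\le1$ and $h\bar R^4\le q^2$. Let $\zeta_i$, $0\le i<1/h$, be independent $N(0,hI_r)$ vectors, independent of $J$. We recursively define
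$$W_i=\zeta_i+h\,b_{i,J},$$
where each $b_{i,j}$ is a function of $W_0,\dots,W_{i-1}$. Given the earlier steps, put
$$\Lambda_i(j)=\exp\sum_{l<i}\Big(b_{l,j}^TW_l-\frac h2\|b_{l,j}\|^2\Big),\qquad \bar\Lambda_i=\sum_j\pi(j)\Lambda_i(j),\qquad \nu_i(j)=\frac{\pi(j)\Lambda_i(j)}{\bar\Lambda_i}.$$
Here $\Lambda_i(j)$ is the density of $(W_0,\dots,W_{i-1})$ given $J=j$, relative to independent $N(0,hI_r)$ vectors. Hence $\nu_i$ is the posterior distribution of $J$.

Choose the vectors $b_{i,j}\in F_j$, with $\|b_{i,j}\|\le R(ih)$, to minimize the norm of
$$m_i=\sum_j\nu_i(j)b_{i,j}.$$
Among the minimizers take the one with least $\sum_j\|b_{i,j}\|^2$, which is unique and depends measurably on $\nu_i$.

Set $Z=\sum_i\zeta_i$ and $b=h\sum_ib_{i,J}$. By convexity $b\in F_J$ and $\|b\|\le\bar R$. Also $Z+b=\sum_iW_i$.

We first show that $m_i$ is small. It is the point nearest the origin in a compact convex set with support function $\sum_j\nu_i(j)H_j(\cdot,ih)$. If $m_i\ne0$, the unit vector $w=-m_i/\|m_i\|$ therefore satisfies
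$$\|m_i\|=-\sum_j\nu_i(j)H_j(w,ih)\le q+\bar R\,\nu_i\{j:H_j(w,ih)<-q\}.$$
Let $E_i=\{j:\nu_i(j)>e^{I(ih)+2\ell}\pi(j)\}$. By (8), the last probability is at most $\min\{1,e^{-\ell}+\nu_i(E_i)\}$.

Since $R$ is non-decreasing,
$$\log\Lambda_i(J)\le I(ih)+\sum_{l<i}b_{l,J}^T\zeta_l.$$
The sum is a martingale with conditionally Gaussian increments whose conditional variances total at most $\bar R^2$. So it exceeds $\ell$ with probability at most $e^{-\ell^2/(2\bar R^2)}$. Moreover $P(\bar\Lambda_i<e^{-\ell})\le e^{-\ell}$, because $\bar\Lambda_i$ is the density of the observed path. Thus
$$E\,\nu_i(E_i)=P(J\in E_i)\le e^{-\ell}+e^{-\ell^2/(2\bar R^2)},$$
and it follows that
$$E\|m_i\|^2\le2q^2+2\bar R^2\big(2e^{-\ell}+e^{-\ell^2/(2\bar R^2)}\big).\tag{10}$$

Given $W_0,\dots,W_{i-1}$, the law of $W_i$ is $\sum_j\nu_i(j)N(hb_{i,j},hI_r)$. Its Kullback–Leibler divergence from $N(0,hI_r)$ is at most its $\chi^2$ divergence, which is
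$$\sum_{j,j'}\nu_i(j)\nu_i(j')\exp(h\,b_{i,j}^Tb_{i,j'})-1\le h\|m_i\|^2+h^2\bar R^4.$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$. By the chain rule and (10), the divergence of the whole path from independent $N(0,hI_r)$ vectors is at most (9). Passing to the sum of the $W_i$ cannot increase it. $\square$

**Lemma A.2.** *Let $k,r,N\to\infty$ with $\log r=o(k)$, $k=o(r)$ and $r=o(N)$. Let $\eta\in\mathbb R^N$ and $G\in\mathbb R^{r\times N}$ have independent $N(0,1)$ entries. There is a sequence $\omega\to0$ such that whp $(\eta,G)$ has the following property.*

*For every $t$ with $0\le t\le\sqrt{1-\delta}\,k/\sqrt r$, one can construct a uniformly distributed $k$-subset $T$ of $\{1,\dots,N\}$, an independent $Z\sim N(0,I_r)$, and a random $\gamma\in\mathbb R^N$ vanishing outside $T$, such that, with $(\eta,G)$ held fixed,*
$$\|\gamma\|\le1,\qquad P(\eta^T\gamma\ne-t)\le\omega,\qquad \mathrm{TV}\{Z+G\gamma,\ N(0,I_r)\}\le\omega.$$

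**Proof.** Put $\theta=\delta/20$, and fix $K$ with $E\min(\eta_1^2,K)>1-\theta$. Call a $k$-subset $T$ *regular* if
$$\sum_{i\in T}\min(\eta_i^2,K)\ge(1-\theta)k,\qquad\|\eta_T\|^2\le2k,\qquad \frac r2\le\sigma_{\min}(G_T)^2\le\|G_T\|^2\le(1+\theta)r.$$
By the law of large numbers and (7), a given subset is regular whp. By Markov's inequality, whp all but a fraction $o(1)$ of the subsets are regular. Let $\pi$ be uniform on the regular subsets.

*Step 1: a counting bound.* Write $g_i$ for the columns of $G$. For $v\in\mathbb R^r$ and $\lambda>0$ let
$$f_i=\exp\Big\{\frac{\min(\eta_i^2,K)}2-\frac{(\eta_i+g_i^Tv)^2}{2\lambda}\Big\}.$$
Bounding the minimum by $\eta_i^2$ and integrating over $\eta_i$ gives $Ef_i\le\sqrt\lambda$.

The function $f_i$ is a mixture, of total mass $e^{K/2}$, of indicators of sets $\{|\eta_i|>c,\ |\eta_i+g_i^Tv|<c'\}$. Each such set is built from four half-spaces of $\mathbb R^{r+1}$, so these sets have VC dimension $O(r)=o(N)$. By the inequality of Vapnik and Chervonenkis (1971), $N^{-1}\sum_i(f_i-Ef_i)\to0$ in probability, uniformly in $v$ and $\lambda$. Hence whp
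$$N^{-1}\sum_if_i\le e^\theta\sqrt\lambda\qquad\text{for all }v\text{ and all }\lambda\ge\delta/4.$$

By Maclaurin's inequality, the average of $\prod_{i\in T}f_i$ over all $k$-subsets is then at most $(e^\theta\sqrt\lambda)^k$. If $T$ is regular and $\|\eta_T+G_T^Tv\|^2\le\lambda k$, this product is at least $e^{-\theta k/2}$. Therefore
$$\pi\{T:\|\eta_T+G_T^Tv\|^2\le\lambda k\}\le2e^{3\theta k/2}\lambda^{k/2}\qquad\text{for all }v\text{ and all }\lambda\ge\delta/4.\tag{11}$$
From now on we fix $(\eta,G)$ with these properties.

*Step 2: verification of (8).* For regular $T$ let
$$F_T=\{G_T\gamma:\ \gamma\in\mathbb R^T,\ \eta_T^T\gamma=-t\}.$$
With $a=1-\delta/2$, take
$$R(u)^2=\frac{ak}{1-au},\qquad q=2\sqrt{k/r},\qquad \ell=\theta k/2.$$
Then $e^{-I(u)}=(1-au)^{k/2}$.

Fix $u$ and let $\rho=R(u)/\sqrt{(1+\theta)r}$, so that $\|\gamma\|\le\rho$ implies $\|G_T\gamma\|\le R(u)$. Since $(1-\delta)/a\le a\le e^{-10\theta}$,
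$$t^2/\rho^2\le e^{-9\theta}(1-au)k\le(1-\theta)k\le\|\eta_T\|^2.\tag{12}$$
Thus $\gamma_0=-t\eta_T/\|\eta_T\|^2$ has norm at most $\rho$, and $F_T$ contains a point of norm at most $R(u)$. This holds in particular for $u=0$. Also $\|\gamma_0\|\le q$.

Let $w$ be a unit vector, put $\xi=G_T^Tw$, and suppose $H_T(w,u)<-q$. Since $H_T(w,u)\ge\xi^T\gamma_0\ge-q\|\xi\|$, we have $\|\xi\|>1$. The component of $\eta_T$ orthogonal to $\xi$ is therefore $\eta^\perp=\eta_T+c\xi$ with $|c|\le\sqrt{2k}$.

If $\|\eta^\perp\|>t/\rho$, then $\gamma=-t\eta^\perp/\|\eta^\perp\|^2$ would satisfy $\eta_T^T\gamma=-t$, $\|\gamma\|\le\rho$ and $\xi^T\gamma=0$. This would give $H_T(w,u)\ge0$. Hence $\|\eta_T+c\xi\|\le t/\rho$.

Round $c$ to the nearest multiple $\tilde c$ of $(2r)^{-1/2}$. For large $k$ there are at most $4\sqrt{kr}+3\le r$ possible values of $\tilde c$. As $\|\xi\|\le\sqrt{2r}$, (12) gives, for large $k$ and uniformly in $u$,
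$$\|\eta_T+\tilde c\,\xi\|^2\le(t/\rho+1)^2\le\lambda k,\qquad\lambda=e^{-8\theta}(1-au)\ge\delta/4.$$
Apply (11) with $v=\tilde cw$ and sum over $\tilde c$. Since $\log r=o(k)$,
$$\pi\{T:H_T(w,u)<-q\}\le2re^{-5\theta k/2}(1-au)^{k/2}\le e^{-I(u)-3\ell}.$$

*Step 3: conclusion.* We have $q\to0$ and $\bar R^2\le2k/\delta$, so (9) tends to zero. Lemma A.1 gives $b=G_T\gamma$ with $\eta_T^T\gamma=-t$ and $\|\gamma\|\le\bar R\sqrt{2/r}\le1$. By Pinsker's inequality, $Z+b$ is within $o(1)$ of $N(0,I_r)$ in total variation.

To make $T$ uniform on all $k$-subsets, use this construction when $T$ is regular, and take $\gamma=0$ with an independent $Z$ otherwise. None of the error bounds depends on $t$. $\square$

The last lemma is a standard truncated second moment calculation; see Ingster and Suslina (2003) for the method.

**Lemma A.3.** *Let $X$ be standard Gaussian and $u_j=x_j/\|x_j\|$. Let $J$ be uniform on a given set of $m$ indices, independent of $(X,\varepsilon)$. If $m\to\infty$, $\log^2m=o(n)$ and $|a|\le(1-\delta)\sqrt{2\log m}$, then $\mathrm{TV}\{(X,\varepsilon+au_J),(X,\varepsilon)\}\to0$.*

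**Proof.** By symmetry take $a\ge0$. The likelihood ratio is the average of the $m$ variables $\exp(au_j^T\varepsilon-a^2/2)$. Let $Y_j$ be the $j$th variable multiplied by the indicator of $\{u_j^T\varepsilon\le a+c\}$, where $c=(\log m)^{1/4}$. Then $EY_j=\Phi(c)\to1$ and $EY_j^2\le e^{a^2/2+ac}=o(m)$. For $i\ne j$,
$$EY_iY_j\le E\exp(a^2u_i^Tu_j)\le e^{a^4/(2n)}\to1.$$
So the average of the $Y_j$ tends to one in mean square. The likelihood ratio dominates this average and has mean one, so it tends to one in $L^1$. $\square$

**Proof of Theorem 2.1.** (i) Take $k=s-1$, $N=p-1$ and $r=\lfloor\sqrt{sp}\rfloor$. These satisfy the conditions of Lemma A.2, and $\log N=o(k)$.

Fix a $k$-subset $T$. By (7) and a union bound over at most $N^2$ sets, whp every $M\supset T$ with $|M|\le k+2$ satisfies
$$\|\eta_M\|^2\le\{1+o(1)\}k,\qquad\sigma_{\min}(G_M)^2\ge\{1-o(1)\}r.\tag{13}$$
By Markov's inequality we can therefore fix $(\eta,G)$ such that $G$ has rank $r$, (13) holds for all but a fraction $o(1)$ of the subsets $T$, and the property in Lemma A.2 holds with $\delta/2$ in place of $\delta$.

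Let $U$ be an $(N-r)\times N$ matrix whose rows are an orthonormal basis of the kernel of $G$. Index the variables by $0,\dots,N$, and define the $n\times p$ matrix
$$X=\begin{pmatrix}1&r\eta^T\\0&G\\0&U/r\\0&0\end{pmatrix}.$$
It has rank $p$. Put $t=\sqrt{1-\delta/2}\,k/\sqrt r$ and $B=s/\sigma_{\min}(X)$. Let $\beta(T)$ have entry $rt$ at index $0$, entries $B$ on $T$, and zeros elsewhere.

We bound $\Delta$ at $\beta(T)$ when $T$ satisfies (13). If $M$ omits an element of $T$, then $\|Q_MX\beta(T)\|\ge B\sigma_{\min}(X)=s$, so its ratio in (3) is at least $s$. Every other model in (3) contains $T$, omits $0$, and has at most $k+2$ elements. For such a model, the Cauchy–Schwarz inequality and (13) give
$$\|Q_MX\beta(T)\|^2\ge\min_\gamma\big\{r^2(t+\eta_M^T\gamma)^2+\|G_M\gamma\|^2\big\}\ge\frac{t^2}{r^{-2}+\|\eta_M\|^2/\sigma_{\min}(G_M)^2}\ge\{1-\delta/2-o(1)\}k.$$
Thus $\Delta\ge(1-\delta)s$ for large $p$.

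Now take $(T,Z,\gamma)$ from Lemma A.2. Let $\varepsilon=(Z_0,Z,Z_1)$, where $Z_0\in\mathbb R$ and $Z_1\in\mathbb R^{n-r-1}$ are standard Gaussian and independent of everything else. Then $\varepsilon\sim N(0,I_n)$ is independent of $T$. Put $y=X\beta(T)+\varepsilon$.

The vector $\beta$ with entries $B-\gamma_i$ on $T$ and zeros elsewhere has at most $s-1$ non-zero elements, and
$$y-X\beta=\big(Z_0+r(t+\eta^T\gamma),\ \ Z+G\gamma,\ \ Z_1+(U\gamma/r,\,0)\big).$$
The law of this vector is within $2\omega+1/r$ of $N(0,I_n)$ in total variation. It therefore lies in $A$ with probability at least $1-\alpha-o(1)$, whatever $A$ is. So the average over $T$ of $P_{\beta(T)}(\hat s<s)$ is at least $1-\alpha-o(1)$, and such a bound holds for some $T$ satisfying (13).

(ii) Let $\mu=X\beta^t$, $d=|S\setminus M|$ and $d'=|M\setminus S|$. We have
$$\|Q_My\|^2-\|Q_Sy\|^2\ge\|Q_M\mu\|^2+2\varepsilon^TQ_M\mu-\|(P_{S\cup M}-P_S)\varepsilon\|^2.$$
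The last squared norm is a $\chi^2_{d'}$ variable, and at most $p^j$ models have $d+d'=j$. So whp, for all $M\ne S$,
$$\|Q_My\|^2-\|Q_Sy\|^2\ge\|Q_M\mu\|^2-C\|Q_M\mu\|\sqrt{(d+d')L}-C(d+d')L.\tag{14}$$

The $F$ test accepts some vector in model $M$ exactly when $\|Q_My\|^2$ exceeds the residual sum of squares of the full model by at most $\hat\sigma^2pF_{1-\alpha,p,n-p}$. As $n\ge2p$, this allowance is $p+O_P(\sqrt p)$. For $M=S$ the excess is a $\chi^2_{p-s}$ variable, equal to $p-s+O_P(\sqrt p)$. So $S$ is accepted whp, with $\{1+o_P(1)\}s$ to spare.

If $M\ne S$ and $|M|\le s$, then $d\ge1$ and $d'\le d$. Since $L=o(s)$, the right side of (14) is at least $\{1+\delta-o(1)\}s$. Hence whp all such models are rejected.

(iii) The right side of (14) is at least $\frac12\|Q_M\mu\|^2-C_1(d+d')L$ for an absolute constant $C_1$. Take $c_1=4C_1$ and note that $\hat\sigma^2\to1$ in probability. The penalty at $M$ exceeds that at $S$ by $c_1\hat\sigma^2(d'-d)L$.

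If $d'>2d$, then $d'-d>(d+d')/3$, so the criterion is larger at $M$ than at $S$. Otherwise $M$ occurs in (3), and the difference is at least $d(\Delta/2-3C_1L-2c_1L)$. This is positive when $c_2>22C_1$. $\square$

**Proof of Theorem 2.2.** We prove the lower bounds first.

Suppose $s\ge\sqrt n$. Let $D$ be a non-empty set of $d=o(s)$ indices, let $k=s-d$, and let $u=X_D\mathbf 1/\|X_D\mathbf 1\|$. Write each remaining column as $\eta_iu+g_i$ with $g_i\perp u$. Given $X_D$, Lemma A.2 applies with $r=n-1$ and $N=p-d$.

Take $\varepsilon=Z_0u+Z$ with an independent $Z_0\sim N(0,1)$. Then
$$\varepsilon+tu+X_T\gamma_T=(Z_0+t+\eta^T\gamma)u+(Z+G\gamma),$$
whose law given $X$ is within $2\omega$ of $N(0,I_n)$. Consequently, whp $X$ is such that, for all Borel sets $B$ and all $0\le t\le\sqrt{1-\delta}\,k/\sqrt n$,
$$P(\varepsilon+tu\in B+V_T\mid X)\ge P(\varepsilon\in B\mid X)-2\omega.\tag{15}$$
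Here $T$ is a uniform $k$-subset of the complement of $D$, independent of $(X,\varepsilon)$.

*Part (i).* We treat the subsequences with $s\ge\sqrt n$ and $s<\sqrt n$ separately. In each case we can write $\tau=a_1+t+a_2$ with
$$0\le a_1\le(1-\delta)\sqrt{2\log s},\qquad0\le a_2\le(1-\delta/2)\sqrt{2L},$$
where $0\le t\le(1-\delta)s/\sqrt n$ in the first case and $t=0$ in the second.

Let $b=\tau/\sqrt n$. Let $\mathcal U_S$ be the set of noise vectors for which $\hat s<s$ when $\beta^t=b\mathbf 1_S$. For every $j\in S$,
$$\mathcal U_S\supset\{z:\ z+bx_j\in A+V_{S\setminus\{j\}}\}.$$
Draw $S$ uniformly among the $s$-subsets, draw $J$ uniformly from $S$, and put $T=S\setminus\{J\}$. Then
$$\begin{aligned}
P(\varepsilon\in\mathcal U_S)&\ge P(\varepsilon-a_1u_J\in\mathcal U_S)-o(1)\\
&\ge P\{\varepsilon+(b\|x_J\|-a_1)u_J\in A+V_T\}-o(1)\\
&\ge P\{\varepsilon+(t+a_2)u_J\in A+V_T\}-o(1)\\
&\ge P(\varepsilon+a_2u_J\in A)-o(1)\\
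&\ge1-\alpha-o(1).
\end{aligned}$$
The first line is Lemma A.3 with $m=s$, applied given $S$. The second uses the inclusion above. The third holds because $E\big|b\|x_J\|-\tau\big|\le Cb\to0$. The fourth is (15) with $D=\{J\}$ and $B=A-a_2u_J$, and is trivial when $t=0$. The fifth is Lemma A.3 with $m=p$ and $\delta/2$ in place of $\delta$. Some $S$ attains at least the average, which proves (i).

*Lower bound in (iii).* Here $s\ge\sqrt n$ for large $p$. Let $d=\lceil(1-\delta)s^2/(n\tau^2)\rceil$, so that $d\to\infty$ and $d=o(s)$. Take $D=\{1,\dots,d\}$, $S=D\cup T$ and $t=b\|X_D\mathbf 1\|$. Then $t^2=\{1+o_P(1)\}d\tau^2$, which is at most $(1-\delta/2)k^2/n$ whp.

If $\varepsilon+tu\in A+V_T$, a vector supported in $T$ is feasible, so $\hat s\le s-d$. Apply (15) with $B=A$ and $\delta/2$ in place of $\delta$, and choose a $T$ that attains at least the average.

*Upper bounds.* Whp $\varepsilon\in A_*$, in which case (2) is feasible and $\hat s\le s$. Consider a model $M\ne S$ with $|M|\le s$, and let $D=S\setminus M$ and $d=|D|\ge1$. There are at most $p^{2d}$ such models for each $d$, and $X_D$ is independent of $(X_M,\varepsilon)$.

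Put $\rho_d=\sqrt s+C\sqrt{dL}$, which is $o(\sqrt n)$ uniformly in $d\le s$. By (7) and a union bound, whp all these models satisfy
$$\|P_{S\cup M}\varepsilon\|\le\rho_d,\qquad\|P_MX_D\|\le\rho_d,\qquad\|X_D^TP_M\varepsilon\|\le C\sqrt{dL}\,\rho_d,\qquad\lambda_{\min}(X_D^TQ_MX_D)\ge\{1-o(1)\}n.$$
Whp we also have
$$\max_j\|x_j\|\le\{1+o(1)\}\sqrt n,\qquad\max_{j\in S}|x_j^T\varepsilon|\le\{1+o(1)\}\sqrt{2n\log s},\qquad\chi^2_{1-\alpha_*/2,\,n}-\|\varepsilon\|^2\le\kappa,$$
for a non-random $\kappa=o(\sqrt{nL})$. The last bound uses $\log(1/\alpha_*)=o(L)$.

Suppose $\beta$ is supported in $M$ and $z=y-X\beta\in A_*$. Write $z=Q_My+v$ with $v=P_Mz$. Then
$$X_D^TQ_MX_D\beta^t_D=X_D^Tz-X_D^T\varepsilon+X_D^TP_M\varepsilon-X_D^Tv.$$
Take norms and divide by $\sqrt{nd}$. Using $\|\beta^t_D\|\ge\tau\sqrt{d/n}$, the bounds above and the second constraint in (5), we get
$$\{1-o(1)\}\tau\le\{1+o(1)\}\tau_0+\frac{\rho_d\|v\|}{\sqrt{nd}}.\tag{16}$$
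The first constraint in (5) gives
$$\|v\|^2=\|z\|^2-\|Q_My\|^2\le\|z\|^2-\|Q_{S\cup M}\varepsilon\|^2\le\kappa+\rho_d^2.$$
Since $sL=o(n)$, uniformly in $d$ we have
$$\frac{\rho_d^2}{\sqrt{nd}}=\frac s{\sqrt{nd}}+o(\sqrt L),\qquad\frac{\rho_d\sqrt\kappa}{\sqrt{nd}}=\Big(\frac{\rho_d^2}{\sqrt{nd}}\cdot\frac\kappa{\sqrt{nd}}\Big)^{1/2}=o\Big(\frac s{\sqrt{nd}}+\sqrt L\Big).$$
Substituting in (16),
$$\tau\le\{1+o(1)\}\Big(\tau_0+\frac s{\sqrt{nd}}\Big).\tag{17}$$

If $\tau\ge(1+\delta)\tau_*$, no $d\ge1$ satisfies (17), which proves (ii). If $\tau_0=o(\tau)$, then (17) gives $d\le\{1+o(1)\}s^2/(n\tau^2)$, which completes (iii). $\square$

**Proof of Proposition 3.1.** We have $\|Q_Sy\|\le\|\varepsilon\|$. Given $X$, each $x_j^TQ_Sy$ is centred Gaussian with variance at most $\|x_j\|^2$. Hence $Q_Sy\in A_*$ with probability at least $1-\alpha_*$.

If $M\ne S$, $|M|\le s$ and $Q_My\in A_*$, then on the event used above (16) holds with $v=0$. This gives $\tau\le\{1+o(1)\}\tau_0$, contrary to the assumption. $\square$
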